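# On the Size of the Gaps That Elitist Selection Overcomes with Small Coordinate-Wise Cauchy Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jägersküpper (2005) proved that the (1+λ) evolution strategy with isotropic mutations, however adapted, overcomes a spherical gap of size $\Delta\le 1/3$ in $\mathbb R^n$ in polynomial time only if $\Delta=O(\log n/n)$. We determine what remains of this bound for the (1+1) evolution strategy whose mutations have independent Cauchy components. Their scale is fixed at $n^{-\gamma}$ for a constant $\gamma\ge1000$, and the search starts outside the gap, at distance at most $n^{\gamma/1000}$ from the optimum at the origin. Let $M$ be the maximum norm of the starting point. With probability $1-o(1)$, the runtime is polynomial if $\Delta\le M^2/\ln^9 n$, and it is superpolynomial if $\Delta/M^2\to\infty$. In particular, a gap of size $1/3$ is overcome in polynomial time from every such starting point at distance at least $\sqrt n\ln^5 n$. This holds although the function is rotation invariant and isotropic mutations need exponential time on it. The reason is that selection drives all but one of the coordinates close to zero before the gap is reached.

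## 1 Introduction

The (1+1) evolution strategy ((1+1) ES) minimizes a function $f\colon\mathbb R^n\to\mathbb R$ by repeating one step. It adds a random mutation vector $m$ to its search point $x$, and it moves to $x+m$ if $f(x+m)\le f(x)$. Since it never accepts a worsening, it can leave a local optimum only by jumping.

Jägersküpper (2005) studied such jumps on two spherically symmetric functions, Gap and Cliff, in which a shell of thickness $\Delta$ separates the search from a ball of better points. His results cover the (1+λ) ES with any adaptation of isotropic mutations and any starting point outside the shell. A polynomial expected runtime requires $\Delta=O(\log n/n)$. If $\Delta\ge n^{\phi-1}$ for a constant $\phi>0$, polynomially many mutations succeed only with exponentially small probability. He also pointed out that the one-dimensional calculations with which Yao, Liu, and Lin (1999) supported their Cauchy mutations do not tell us how the runtime depends on $n$. These mutations have independent components and are not isotropic. We ask whether the lower bounds extend to them.

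A look at a single step suggests that they do. Let $x$ be uniform on the unit sphere, the set of local optima of Gap, and let $m$ be independent of $x$. Then the distribution of $|x+m|$ depends on $m$ only through $|m|$. So at a typical local optimum a Cauchy mutation is as helpless as an isotropic one. There are exceptional local optima, though. From $(1,0,\dots,0)$, one large component of $m$ suffices. Such points make up an exponentially small part of the sphere, and the function does not distinguish them from the others.

We show that the search finds them nevertheless. Let the Cauchy components have the fixed scale $\sigma=n^{-\gamma}$, where $\gamma\ge1000$ is constant. Let the starting point $x_0$ lie outside the gap with $|x_0|\le n^{\gamma/1000}$, and put $M=\|x_0\|_\infty$. With probability $1-o(1)$, the number $T$ of steps needed to overcome the gap or the cliff satisfies

$$T\le (|x_0|+n)/\sigma\quad\text{if }\Delta\le M^2/\ln^9n,\qquad\qquad T>\sigma^{-\Delta/(40M^2)}\quad\text{if }\Delta\ge M^2 .$$

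Thus $M^2$ takes over the role of $\log n/n$, up to a polylogarithmic factor. Since $M\ge|x_0|/\sqrt n$, starting farther from the optimum can turn an exponential runtime into a polynomial one, in every coordinate system.

Cauchy mutations go back to Szu and Hartley (1987). Kappler (1996) compared them with Gaussian mutations in one and two dimensions, and Rudolph (1997) studied their local convergence rates. For recent experiments see de Nobel et al. (2025). Closest to our question are Hansen, Gemperle, Auger, and Koumoutsakos (2006). They found that long steps along the axes make coordinate-wise Cauchy mutations very effective on the separable Rastrigin function, and that the advantage disappears when the function is rotated. Our final jump is such a step. What is new is that the search itself creates the alignment the jump needs, on a function that no rotation changes. For bit strings, Doerr, Le, Makhmara, and Nguyen (2017) proved that heavy-tailed mutations come within a small polynomial factor of the best mutation rate on Jump. Here the gain over the best isotropic mutation is exponential. We know of no earlier runtime bounds for Cauchy mutations on Gap or Cliff.

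Sections 2 and 3 fix the notation and the functions, and Section 4 outlines the argument. Section 5 shows that coordinates hardly ever grow, which gives the lower bound in Section 6. Sections 7 and 8 show that the search point collapses onto an axis, which gives the upper bound in Section 9. Section 10 discusses the results.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm. Throughout, $\gamma\ge1000$ is a constant and

$$\sigma=n^{-\gamma},\qquad L=\ln(1/\sigma),\qquad N=\sigma^{-1/1000}\ge n,\qquad \eta=N^{-2},\qquad b=\sigma^{3/4}.$$

Asymptotic statements refer to $n\to\infty$ and are uniform in the search point and in $\Delta$. Inequalities are claimed for large $n$, and **w.h.p.** means with probability $1-o(1)$. All search points satisfy $|x|\le N$, and hence $\|x\|_1\le N^2$.

A **Cauchy mutation** has $n$ independent components with density $p(z)=\sigma/(\pi(\sigma^2+z^2))$. A Cauchy variable $V$ of scale $s$ satisfies, for $z>0$,

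$$\mathsf P\{V>z\}\le \frac{s}{\pi z},\qquad \mathsf E[V^2;\,|V|\le z]\le sz,\qquad \mathsf E\min\{|V|,z\}\le s\bigl(1+\ln^+(z/s)\bigr).$$

We use these estimates without further mention.

For the current point $x$ put $u_i=|x_i|$ and $\xi_i=-\operatorname{sgn}(x_i)\,m_i$, where $\operatorname{sgn}0=1$. By symmetry, the $\xi_i$ of all coordinates and all steps are independent with density $p$. The $i$th coordinate of the mutant has absolute value $|u_i-\xi_i|$. The **gain** of the mutation is

$$G=|x|^2-|x+m|^2=2W-\sum_j\xi_j^2,\qquad W=\sum_ju_j\xi_j ,$$

and $W$ is Cauchy of scale $\sigma\|x\|_1$. To single out coordinate $i$ we write

$$G=g_i+S_i,\qquad g_i=2u_i\xi_i-\xi_i^2,\qquad S_i=2W_i-\sum_{j\ne i}\xi_j^2,\qquad W_i=W-u_i\xi_i .$$

Both $W_i$ and $S_i$ are independent of $\xi_i$.

## 3 Function Scenario

For $\Delta=\Delta(n)\in(0,1/3]$, the functions of Jägersküpper (2005) are

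$$\mathrm{Gap}^\Delta(x)=\begin{cases}2&\text{if }1-\Delta\le|x|<1,\\ |x|&\text{otherwise,}\end{cases}\qquad \mathrm{Cliff}^\Delta(x)=\begin{cases}|x|+\Delta&\text{if }|x|<1-\Delta,\\ |x|&\text{otherwise.}\end{cases}$$

The non-global local optima have norm $\rho$, where $\rho=1$ for Gap and $\rho=1-\Delta$ for Cliff. The search starts at a point $x_0$ with $\rho\le|x_0|\le N$. We put $M=\|x_0\|_\infty$, so that $M^2\ge4/(9n)$. As in that paper, the runtime $T$ is the number of steps until the current point lies in $B=\{x: |x|<1-\Delta\}$.

Let $y=|x|^2-\rho^2$. We compare the ES with two processes driven by the same mutations. The **free process** accepts a mutation if $G\ge0$, so it is the (1+1) ES on the function $|x|$. The **confined process** accepts if $0\le G\le y$. They are related to the ES as follows.

1. The ES agrees with the free process as long as the latter stays in $\{|x|\ge\rho\}$.
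2. The ES agrees with the confined process until the ES first accepts a point of norm less than $\rho$. If this happens from a point with $|x|<2$, the new point lies in $B$. A mutant of norm less than $\rho-\Delta$ is always accepted from $\{|x|\ge\rho\}$.
3. The step in which the ES leaves the confined process has $G\ge\Delta$.

To check item 3 for Gap, note that entering $B$ needs $G>1-(1-\Delta)^2$, and entering the plateau needs $|x|\ge2$, hence $G\ge3$. For Cliff the norm must drop by at least $\Delta$, so $G\ge\Delta(2|x|-\Delta)\ge\Delta$.

## 4 Line of Argument

A component $\xi_i$ practically decides the sign of $G$ once $u_i|\xi_i|$ is much larger than $\sigma\|x\|_1$. It is then accepted if it shrinks $u_i$ and rejected otherwise. Every dyadic range of such components contributes $\Theta(\sigma)$ to the expected decrease of $u_i$, and there are $\Theta(L)$ ranges. So all coordinates shrink at almost the same *absolute* speed until they are close to zero. This resembles the soft thresholding of Donoho and Johnstone (1994), which is known to produce sparse vectors. We turn this picture into a proof in three parts.

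1. No coordinate grows noticeably, even over exponentially many steps. A jump therefore needs about $\Delta/M^2$ large components at once.
2. In the free process, one coordinate outlasts all others by a margin of at least $M/L^4$. This must hold even if all coordinates start out equal, so the margin has to come from random fluctuations.
3. The search gets close to the sphere of radius $\rho$ before it notices the gap. It then waits for a mutation that cancels its largest coordinate.

## 5 Growth of the Coordinates

We begin with the effect of the small components. Assume $\|x\|_\infty\ge\eta$. Let $A=\{0\le G\le y\}$ be the event of acceptance, where we read $y=\infty$ for the free process, and let

$$d_i=\mathsf E[\xi_i;\ |\xi_i|\le b,\ A].$$

We replace $A$ by $\{0\le2W\le y\}$. When $|\xi_i|\le b$, the two events can differ for only two reasons.

- Some $j\neq i$ has $|\xi_j|>b$. By independence, this changes $d_i$ by at most $O(\sigma L)\cdot n\sigma/b$.
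- The value $2W$ is within $nb^2$ of $0$ or of $y$. Its density is at most $1/(\sigma\eta)$, so this changes $d_i$ by at most $b\cdot4nb^2/(\sigma\eta)$.

Consequently,

$$d_i=\int_0^b z\,p(z)\Bigl(\mathsf P\{0\le 2W_i+2u_iz\le y\}-\mathsf P\{0\le 2W_i-2u_iz\le y\}\Bigr)dz+O(N^3\sigma^{5/4}).$$

Since $W_i$ is symmetric and unimodal, the integrand is nonnegative. For both processes we obtain

$$d_i\ge-O(N^3\sigma^{5/4}).\tag{1}$$

For the free process and $u_i\ge\eta$ we can evaluate the integral. With $a=(\|x\|_1-u_i)/u_i\le N^4$, it equals

$$\frac\sigma\pi\int_0^{b/\sigma}\frac{z}{1+z^2}\Bigl(1-\frac2\pi\arctan\frac az\Bigr)dz .$$

Differentiation with respect to $a$ shows that $\int_0^\infty\frac{z}{1+z^2}\frac2\pi\arctan\frac az\,dz=\ln(1+a)$. The part of this integral beyond $b/\sigma$ is $O(a\sigma/b)$. As $\ln(b/\sigma)=L/4$, we get

$$d_i=\frac\sigma\pi\Bigl(\frac L4+\ln\frac{u_i}{\|x\|_1}\Bigr)+O(N^4\sigma^{5/4}).\tag{2}$$

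Now let $\bar u$ be the initial value of $u_i$ and put $\varphi(u)=((|u|-\bar u)^+)^2$. Let $D_\varphi$ be the expected increase of $\varphi(u_i)$ in one step. The derivative $\varphi'$ is 2-Lipschitz, and $0\le\varphi'(u)\le2u$ for $u\ge0$.

An accepted mutation with $|\xi_i|\le b$ increases $\varphi$ by at most $-\varphi'(u_i)\xi_i+\xi_i^2$. By (1), these mutations contribute at most $O(N^4\sigma^{5/4})$ to $D_\varphi$. In any accepted mutation, an increase of $\varphi$ is at most the increase of $u_i^2$, which is at most $\min\{N^2,2|W_i|\}$. So the mutations with $|\xi_i|>b$ contribute at most $(\sigma/b)\cdot O(\sigma N^2L)$. Hence, for both processes,

$$D_\varphi\le\sigma^{1.24}.\tag{3}$$

For the free process, stop as soon as $u_i>\bar u+\eta$, or $\|x\|_\infty<\eta$, or $\pi N/\sigma$ steps have passed. By (3) and Markov's inequality, we stop with $u_i>\bar u+\eta$ with probability $O(N\sigma^{0.24}/\eta^2)$. The sum over all $i$ is less than $\sigma^{1/5}$.

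For the confined process we need a much longer horizon, so we charge the growth of $\varphi$ to the decrease of $\ln y$. An accepted mutant has a coordinate $j$ of absolute value at least $1/N$. Given the other components, this condition together with acceptance restricts $\xi_j$ to a set of measure at most $yN$. We sum over $j$ and use $p(z)\le\min\{1/\sigma,\sigma/z^2\}$ to obtain

$$\mathsf P(A)\le N^2y/\sigma,\qquad \mathsf P\{A,\ |\xi_i|>b\}\le (N^2y/\sigma)(\sigma/b).\tag{4}$$

The increase of $\varphi$ is at most $2Nb$ if $|\xi_i|\le b$, and at most $N^2$ in any case. Together with (3), this gives

$$D_\varphi\le\sigma^{0.24}\min\{\sigma,\ y/\sigma\}.$$

Next we bound the progress from below. Let $0<z\le\sigma$, and let $u_j\ge1/N$ be the largest coordinate. With probability at least $1/3$, all other components have absolute value at most $n\sigma$, and then $|S_j|\le3N^3\sigma$. On $|\xi_j|\le4N^4\sigma$, the function $g_j$ has slope between $1/N$ and $3N$, and the density of $\xi_j$ is $\Omega(1/(\sigma N^8))$. Therefore

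$$\mathsf P\{z/2\le G\le z\}=\Omega\bigl(z/(\sigma N^9)\bigr).$$

Take $z=\min\{y,\sigma\}$, and let $y'$ be the next value of $y$. Since $y\le N^2$,

$$\mathsf E[(y-y')/y]\ \ge\ \sigma^{0.02}\min\{\sigma,\ y/\sigma\}\ \ge\ \sigma^{-0.22}D_\varphi .$$

Each term $(y-y')/y$ is at most $\min\{1,\ln(y/y')\}$. So these terms sum to at most $3nL$ up to the first time at which $y\le\sigma^{2n}$. By optional stopping, some coordinate has grown by more than $\eta$ by then with probability at most $3n^2L\sigma^{0.22}/\eta^2\le\sigma^{1/5}/2$. By (4), the following $\sigma^{-n}$ steps contain an acceptance with probability at most $N^2\sigma^{n-1}$. This proves our first lemma.

**Lemma 1** *With probability at least $1-\sigma^{1/5}$, no $u_i$ exceeds its initial value by more than $\eta$*

*(a) during the first $\pi N/\sigma$ steps of the free process, up to the first time at which $\|x\|_\infty<\eta$;*

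*(b) during the first $\sigma^{-n}$ steps of the confined process.*

## 6 Lower Bound

Assume $\Delta\ge M^2$ and put $k=\lceil\Delta/(4M^2)\rceil$, so that $1\le k\le n$. As long as $\|x\|_\infty\le M+\eta$, a mutation with fewer than $k$ components exceeding $b$ in absolute value has

$$G\le(k-1)(M+\eta)^2+2N^2b<\Delta .$$

By Section 3, such a mutation cannot make the ES leave the confined process. A mutation has $k$ or more of these components with probability at most $(n\sigma/b)^k\le\sigma^{k/5}$. A union bound over $\sigma^{-k/10}$ steps and Lemma 1(b) give the lower bound.

**Theorem 1** *Let the (1+1) ES minimize $\mathrm{Gap}^\Delta$ or $\mathrm{Cliff}^\Delta$ with Cauchy mutations of scale $\sigma=n^{-\gamma}$, where $\gamma\ge1000$ is constant. Let $\rho\le|x_0|\le n^{\gamma/1000}$ and $M=\|x_0\|_\infty$. If $\Delta\ge M^2$ and $n$ is large, then*

$$\mathsf P\bigl\{T\le\sigma^{-\Delta/(40M^2)}\bigr\}\le2\sigma^{1/10}.$$

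*In particular, the runtime is w.h.p. superpolynomial if $\Delta/M^2\to\infty$.*

## 7 Trajectories of the Coordinates

This section and the next concern the free process. We let each step last $\sigma/\pi$ units of **time**, and write $x_t$ and $u_i(t)$ for the piecewise constant trajectories. The times considered are multiples of $\sigma/\pi$. In these units, components $\xi_i>z$ arrive at rate at most $1/z$, and at rate $(1-o(1))/z$ if $z\ge b$.

Let $\tau_i$ be the first time at which $u_i<\eta$. With sums taken over the steps up to time $t$, define

$$J_i(t)=\sum(u_i-|u_i-\xi_i|)^+\,\mathbf 1\{\xi_i>b\},\qquad Z_i^c(t)=\sum\xi_i\,\mathbf 1\{b<\xi_i\le c\}.$$

The sum $J_i$ is the decrease that the large components would cause if coordinate $i$ alone decided on acceptance. For $\xi_i>b$ its summand lies in $[0,\xi_i]$, and it equals $\xi_i$ if $\xi_i\le u_i$. The processes $Z_i^c$ are independent for different $i$.

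Consider a step before $\tau_i$ with $|\xi_i|>b$. The conditions $g_i\ge0$ and $g_i+S_i\ge0$ can disagree only if $|g_i|\le|S_i|$. In that case the true decrease of $u_i$ differs from the increment of $J_i$ by at most $\min\{N,|g_i|/\eta\}$. So the expected absolute error per step is at most

$$(\sigma/b)\ \mathsf E\min\{N,|S_i|/\eta\}=O(N^4L\sigma^{5/4}).$$

The steps with $|\xi_i|\le b$ contribute the drift (2), plus martingale differences of variance at most $\sigma b$.

Time $N$ corresponds to $\pi N/\sigma$ steps. By the inequalities of Markov and Kolmogorov, the accumulated error in coordinate $i$ stays below $\eta$ during this time, except with probability $O(\sigma^{1/5})$. We also apply Lemma 1(a) from time $\tau_i$ on, and take a union bound over $i$. W.h.p., the following then hold for all $i$:

$$\Bigl|\,u_i(t)-u_i(0)+J_i(t)+\int_0^t\Bigl(\frac L4+\ln\frac{u_i(s)}{\|x_s\|_1}\Bigr)ds\,\Bigr|\le\eta\qquad\text{for }t\le\min\{N,\tau_i\},\tag{5}$$

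$$u_i(t)\le2\eta\qquad\text{for }\tau_i\le t\le N,\text{ provided }\|x_s\|_\infty\ge\eta\text{ for all }s<t.\tag{6}$$

The integrand in (5) is at least $L/4-4\ln N\ge L/5$. So (5) implies

$$u_i(t)\le u_i(s)-(t-s)L/5+2\eta\qquad\text{for }s\le t\le\min\{N,\tau_i\}.\tag{7}$$

Apart from the error $\eta$, the coordinates interact in (5) only through the common term $\ln\|x_s\|_1$. We absorb this term into a reference level. Suppose the process starts with $\|x\|_\infty=r\ge1/N$, attained, say, by coordinate 1. Put

$$\kappa=L^{1/25},\qquad\theta=r/L,\qquad w=\theta/L^2,\qquad v=\ln(r/b),$$

$$\ell(t)=r-\int_0^t\bigl(L+2\ln r-\ln\|x_s\|_1\bigr)\,ds .$$

Note that $\eta=o(w)$ and $\ln L=o(\kappa)$. Now (5) takes the form

$$u_i(t)-\ell(t)=u_i(0)-r-\bigl(J_i(t)-vt\bigr)-\int_0^t\ln\frac{u_i(s)}r\,ds+O(\eta).\tag{8}$$

A **descent** is the run up to the first time $t_{\rm end}$ at which $\ell\le2\kappa\theta$. The level $\ell$ always falls at speed at least $0.99L$, so $t_{\rm end}\le2\theta$. While $\|x\|_\infty\ge\eta$, its speed is at most $1.01L$.

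We call the descent **regular** if (5) and (6) hold and if, for all $t\le2\theta$,

$$Z_i^w(t)=vt+O(\theta\ln L)\quad\text{for all }i,\tag{9}$$

$$\text{no }\xi_1\text{ up to time }t\text{ exceeds }\kappa\theta,\quad\text{and}\quad Z_1^\infty(t)\le vt+\tfrac23\kappa\theta.\tag{10}$$

A descent is regular w.h.p. For (9), the mean of $Z_i^w(t)$ is $t(v-3\ln L+o(1))$, its variance is at most $2\theta w$, and its increments are at most $w$. By Bernstein's maximal inequality, it deviates from its mean by more than $\theta$ with probability $\exp(-\Omega(L^2))=o(1/n)$. For (10), some $\xi_1$ exceeds $\kappa\theta$ with probability at most $2/\kappa$. The values of $\xi_1$ in $(w,\kappa\theta]$ have expected sum $O(\theta\ln L)$, so w.h.p. their sum is at most $\kappa\theta/2$.

We draw three conclusions for a regular descent.

First, $u_1\le2r$ by (7), and $J_1\le Z_1^\infty$. So (8) and (10) give $u_1(t)\ge\ell(t)-\kappa\theta\ge\theta$ for $t\le\min\{\tau_1,t_{\rm end}\}$. Hence $\tau_1>t_{\rm end}$, and the proviso in (6) holds throughout the descent.

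Second, suppose $u_i(t)\ge2w$ for some $t\le t_{\rm end}$. By (6) and (7), $u_i\ge w$ on all of $[0,t]$. On this interval the increments of $J_i$ dominate those of $Z_i^w$, and $\ln(u_i/r)\ge-3\ln L$. By (8) and (9), the difference $u_i-\ell$ rises by at most $O(\theta\ln L)$ over any subinterval.

Third, suppose $u_i(0)\le r-4\kappa\theta$, and let $t_1$ be the first time at which $\ell\le3\kappa\theta$. Then $u_i(t_1)<2w$, since otherwise the second conclusion would make $u_i(t_1)$ negative. As $t_{\rm end}-t_1\ge\kappa\theta/(2L)$, inequality (7) forces $\tau_i\le t_{\rm end}$. We summarize.

**Lemma 2** *A descent with $r\ge1/N$ is regular w.h.p. In a regular descent the following hold for $s\le t\le t_{\rm end}$.*

*(a) $u_1(t)\ge\ell(t)-\kappa\theta\ge r/L$.*

*(b) If $u_i(t)\ge2w$, then $u_i(t)-\ell(t)\le u_i(s)-\ell(s)+O(\theta\ln L)$.*

*(c) If $u_i(0)\le r-4\kappa r/L$, then $u_i(t_{\rm end})\le2\eta$.*

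## 8 Collapse onto an Axis

A descent removes every coordinate that is not almost tied with the largest one. It remains to break the ties. We keep the notation of Section 7 and put

$$c=\kappa^5\theta,\qquad\delta=\kappa^7\theta/L.$$

Let $I=\{i: u_i(0)>2\eta\}$ and $K=|I|$.

We first count near-ties among independent variables. Fix a deterministic time $t\in[\theta/2,2\theta]$. For $i\in I$ let $X_i=u_i(0)-Z_i^c(t)$. Call $i$ **clean** if no $\xi_i$ up to time $t$ exceeds $c$. Put $X_i^\circ=X_i$ if $i$ is clean, and $X_i^\circ=-\infty$ otherwise. We want to bound

$$\nu_t=\#\bigl\{i\in I: X_i\ge\max_{j\in I}X_j^\circ-\delta\bigr\},$$

which is always at least 1.

Let $\kappa\le k\le\kappa L$, and put $h=t/k$ and $\alpha=20\delta/\theta=o(1)$. Then $b<h$ and $4h<c$. Define a bijection $\Phi$ of $\mathbb R$ by

$$\Phi(z)=z-\alpha\min\{z-h,\,4h-z\}\quad\text{on }[h,4h],$$

and $\Phi(z)=z$ elsewhere. On $[h,4h]$ we have $p(\Phi(z))\,\Phi'(z)\ge(1-\alpha)\,p(z)$ almost everywhere.

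Up to time $t$, the expected numbers of values of $\xi_i$ in $[h,4h]$ and in $[2h,3h]$ are $(3/4+o(1))k$ and $(1/6+o(1))k$. By Chernoff bounds, the first number is at most $k$ and the second is at least $k/7$, except with probability $\exp(-\Omega(k))$. Applying $\Phi$ to every entry of such a sequence increases $X_i$ by at least $\alpha hk/7>\delta$. A change of variables therefore gives, for every $z$,

$$\mathsf P\{X_i\ge z-\delta\}\le(1-\alpha)^{-k}\,\mathsf P\{X_i>z\}+\exp(-\Omega(k)).$$

Now condition on all summands of $Z_i^c(t)$. A step with summand zero has $\xi_i>c$ with conditional probability at most $2\,\mathsf P\{\xi_i>c\}$. Hence

$$\mathsf P\{X_i^\circ>z\}\ge(1-2t/c)\,\mathsf P\{X_i>z\}.$$

Both inequalities also hold for $z=-\infty$. We apply them with $z=\max_{j\ne i}X_j^\circ$, which is independent of the components $\xi_i$. The events $\{X_i^\circ>\max_{j\ne i}X_j^\circ\}$ are disjoint, so summing over $i$ yields

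$$\mathsf E\,\nu_t\le\bigl(1+O(\kappa^{-5})\bigr)\exp\bigl(O(k\kappa^7/L)\bigr)+K\exp(-\Omega(k)).\tag{11}$$

This estimate is in the spirit of the winner-gap bounds of Beier and Vöcking (2006).

We now transfer (11) to the process. Take a time grid of spacing $c/L$, rounded up to a whole number of steps. Let $t^*$ be the first grid time at which $\ell\le4c$; this is a stopping time. Assume the descent is regular. The bounds on the speed of $\ell$ give $\ell(t^*)\ge2c$, $t^*<t_{\rm end}$, and $t^*\in[\theta/2,2\theta]$. In what follows, $X_i$ and cleanness refer to time $t^*$.

Call $i$ a **contender** if $u_i(t^*)\ge\ell(t^*)-2\kappa\theta$. By Lemma 2(b), applied on $[s,t^*]$ and on $[0,s]$, a contender satisfies

$$-3\kappa\theta\le u_i(s)-\ell(s)\le\kappa\theta\qquad\text{for all }s\le t^*.$$

In particular $u_i(s)\ge c$. So $i\in I$ and $J_i(t^*)\ge Z_i^c(t^*)$, with equality if $i$ is clean. Furthermore,

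$$\int_0^{t^*}\Bigl|\ln\frac{u_i(s)}{\ell(s)}\Bigr|\,ds=O(\kappa\theta)\int_0^{t^*}\frac{ds}{\ell(s)}=O\Bigl(\frac{\kappa\theta\ln L}{L}\Bigr)=o(\delta).$$

By (8), there is a random number $\Gamma$, the same for all contenders, such that

$$u_i(t^*)\le X_i+\Gamma+o(\delta),\qquad\text{and}\qquad u_i(t^*)=X_i+\Gamma+o(\delta)\ \text{ if }i\text{ is clean}.\tag{12}$$

Let $j$ maximize $X_j^\circ$. We check that $j$ is a contender. By (10), coordinate 1 is clean, so $j$ is clean and $X_j\ge X_1\ge r-vt^*-\kappa\theta$. For $s\le t^*$, (9) gives

$$J_j(s)\le Z_j^c(s)\le Z_j^c(t^*)-v(t^*-s)+O(\theta\ln L).$$

Inserting this into (8) yields $u_j(s)\ge\ell(s)-2\kappa\theta$ for $s\le\min\{t^*,\tau_j\}$. Thus $\tau_j>t^*$, and $j$ is a contender.

Let $r'=\|x_{t^*}\|_\infty$. By Lemma 2(a), every $i$ with $u_i(t^*)\ge r'-\delta/2$ is a contender, and in particular $r'\le5c$. By (12), each such $i$ has $X_i\ge X_j-\delta$. So there are at most $\nu_{t^*}$ of them.

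We start a new descent at time $t^*$ and run it to its end. Since $4\kappa r'/L\le20\kappa^6\theta/L\le\delta/2$, Lemma 2(c) shows that w.h.p. at most $\nu_{t^*}$ coordinates exceed $2\eta$ afterwards. We call the interrupted descent together with the new one a **round**. By Lemma 2(a), the maximum norm stays at least $r/L^2$ during a round.

Two rounds suffice. We start with $r=M$, so all four descents begin with maximum norm at least $M/L^3\ge1/N$, as required.

In the first round $K\le n$, and we take $k=\kappa L$. Then (11) gives $\mathsf E\,\nu_t\le\exp(O(\kappa^8))$. There are $O(L)$ grid times in $[\theta/2,2\theta]$. By Markov's inequality, w.h.p. $\nu_t\le\exp(\kappa^9)$ at all of them, and hence at $t^*$.

The second round therefore begins with $K\le\exp(\kappa^9)$. We take $k=\kappa^{10}$. Since $\nu_t\ge1$ and $L=\kappa^{25}$, (11) gives

$$\mathsf P\{\nu_t\ge2\}\le\mathsf E\,\nu_t-1=O(\kappa^{-5}).$$

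This time only few grid times can be $t^*$. In a regular descent, Lemma 2(a), (6), and (7) give $r/L\le\|x_s\|_1\le2Kr+4n\eta\le6Kr$. Hence $\ell(t)=r-(L+\ln r)t+O(\kappa^9\theta)$, and

$$t^*=\frac r{L+\ln r}+O(\kappa^9\theta/L).$$

So $t^*$ lies in a set of $O(\kappa^4)$ grid times that is determined at the start of the round. By a union bound, $\nu_{t^*}=1$ w.h.p. This establishes the collapse.

**Theorem 2** *Let the (1+1) ES minimize $|x|$ with Cauchy mutations of scale $\sigma=n^{-\gamma}$, where $\gamma\ge1000$ is constant. Let $2/3\le|x_0|\le n^{\gamma/1000}$ and $M=\|x_0\|_\infty$. There is a stopping time $t_{\rm ax}$ such that, w.h.p., it is reached within $O(M/(\sigma L))$ steps, $\|x_t\|_\infty\ge M/L^4$ for all $t\le t_{\rm ax}$, and all but one of the coordinates of $x_{t_{\rm ax}}$ have absolute value at most $2\eta$.*

## 9 Polynomial Upper Bound

Assume $\Delta\le M^2/\ln^9n$. Put

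$$\bar M=\min\{1,M\},\qquad\varepsilon=\bar M^2/\ln^9n,$$

and note that $N^{-3/2}=o(\varepsilon)$. Here $y=|x|^2-\rho^2$ has its literal meaning for the free process as well. Let $\tau$ be the first time at which the free process has $y\le\varepsilon$. We show that w.h.p. it still has $y\ge0$ at that time, so that the ES has followed it up to $\tau$.

Consider a step before $\tau$, and let $\sigma^{1/2}\le z\le\sigma^{1/4}/2$. We have $2W\in[3z/2,2z]$ with probability $\Omega(\sigma\|x\|_1/z)$. We have $\sum_j\xi_j^2>z/2$ with probability $O(n^{3/2}\sigma/\sqrt z)$, which is of smaller order. So $G\in[z,2z]$ with probability $\Omega(\sigma\|x\|_1/z)$. Summing over $\Theta(L)$ dyadic values of $z$ gives

$$\mathsf E[G;\ 0\le G\le\sigma^{1/4}]=\Omega(\sigma L\|x\|_1).\tag{13}$$

Since $\|x\|_1\ge|x|$, the norm falls by $\Omega(\sigma L)$ per step in expectation. By additive drift and Markov's inequality, $\tau$ is reached within $|x_0|/\sigma$ steps w.h.p. By Lemma 1(a), w.h.p. $\|x\|_\infty\le M+\eta$ until then. In the next calculation we stop the process if either bound fails.

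Let $q(y)=y^{-1}\min\{1,\bar M/\sqrt y\}$. We claim that the probability of overshooting in one step satisfies

$$\mathsf P\{G>y\}\le O\bigl(\sigma\|x\|_1\,q(y)\bigr)+N^2\sigma^{3/2}.\tag{14}$$

For $y\le4\bar M^2$ this follows from $G\le2W$. So let $y>4\bar M^2$. The last term of (14) covers the event that two components exceed $\sigma^{1/4}$ in absolute value. Suppose that at most one does.

- If $M\le1$, then $G\le(M+\eta)^2+2N^2\sigma^{1/4}<y$.
- If $M>1$, then $|x|>2$. The mutant can have norm less than 1 only if the large component acts on a coordinate with $u_i\ge0.8|x|$ and satisfies $|\xi_i-u_i|\le1$. At most one coordinate qualifies, so the probability is $O(\sigma/|x|^2)=O(\sigma\|x\|_1y^{-3/2})$.

This proves (14).

Let $Q(y)=\int_{\varepsilon/2}^yq(z)\,dz$ for $y\ge\varepsilon/2$, and $Q(y)=0$ otherwise. Then $0\le Q=O(\ln L)$, and $Q(y)$ never increases during the run. Since $q$ is decreasing and $\sigma^{1/4}\le\varepsilon/2$, (13) shows that $Q$ falls by $\Omega(\sigma L\|x\|_1q(y))$ in expectation in each step before $\tau$. The bounds (14) therefore sum, in expectation, to

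$$O(\ln L/L)+O(N^3\sigma^{1/2})=o(1).$$

Hence, w.h.p., the ES is at $x_\tau$ at time $\tau$, and $\rho^2\le|x_\tau|^2\le\rho^2+\varepsilon$.

Let $j$ be the largest coordinate of $x_\tau$ in absolute value, and let $H=\sum_{i\ne j}u_i(\tau)^2$. By Theorem 2, w.h.p. one of the following holds.

- We have $\tau\le t_{\rm ax}$, and $H\le\rho^2+\varepsilon-M^2/L^8$.
- We have $\tau>t_{\rm ax}$, and $H\le9n\eta^2$ by Lemma 1(a), applied from $t_{\rm ax}$ on.

In the first case $H+2\varepsilon<\rho^2-2\Delta$, because $\varepsilon$ and $\Delta$ are both $o(M^2/L^8)$. In the second case $H+2\varepsilon<1/9$. So in both cases

$$H+2\varepsilon<(\rho-\Delta)^2 .\tag{15}$$

From $\tau$ on we follow the confined process for $n/\sigma$ steps. Call a mutation *cancelling* if $|\xi_j-u_j|\le\sqrt\varepsilon$ and $|\xi_i|\le b$ for all $i\ne j$. Since $u_j\le2$, each mutation is cancelling with conditional probability

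$$\Omega(\sigma\sqrt\varepsilon)=\Omega\bigl(\sigma/(\sqrt n\ln^5n)\bigr).$$

So w.h.p. a cancelling mutation occurs. By Lemma 1(b), w.h.p. no coordinate has grown by more than $\eta$ since time $\tau$. The squared norm of the mutant is then at most

$$\varepsilon+\sum_{i\ne j}\bigl(u_i(\tau)+\eta+b\bigr)^2\le\varepsilon+H+O(N^{-3/2})\le H+2\varepsilon .$$

By (15), the ES leaves the confined process in this step at the latest. It does so from a point with $|x|<2$, and therefore enters $B$. This completes the proof of the upper bound.

**Theorem 3** *Let the (1+1) ES minimize $\mathrm{Gap}^\Delta$ or $\mathrm{Cliff}^\Delta$ with Cauchy mutations of scale $\sigma=n^{-\gamma}$, where $\gamma\ge1000$ is constant. Let $\rho\le|x_0|\le n^{\gamma/1000}$ and $M=\|x_0\|_\infty$. If $\Delta\le M^2/\ln^9n$, then w.h.p.*

$$T\le(|x_0|+n)/\sigma .$$

*In particular, this holds for every $\Delta\le1/3$ and every $x_0$ with $\sqrt n\ln^5n\le|x_0|\le n^{\gamma/1000}$.*

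## 10 Discussion and Conclusion

The lower bounds of Jägersküpper (2005) allow any adaptation but require isotropy. By Theorem 3, isotropy cannot be weakened to invariance under permutations and sign changes of the coordinates. This remains so if the mutation distribution must be a fixed product distribution chosen without knowledge of $\Delta$.

The two bounds also describe the whole range between gaps of size about $1/n$ and gaps of constant size. Let $x_0$ have a uniformly random direction and length $n^\beta$, where $0\le\beta\le1/2$. Then w.h.p. $n^{2\beta-1}\le M^2=O(n^{2\beta-1}\ln n)$, so the largest gap overcome in polynomial time has size $n^{2\beta-1+o(1)}$. For isotropic mutations the bound $O(\log n/n)$ applies whatever $\beta$ is. For $\Delta=1/3$, the same algorithm w.h.p. needs $\exp(\Omega(n))$ steps from a random point at distance 2, and polynomially many from any point at distance $n$.

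These results are asymptotic. We have not optimized the constants 1000 and 9, the polynomial has a very large degree, and our bound on the failure probability in Theorem 3 decays only like a small power of $1/\log n$. We make no claim about the expected runtime in that theorem. Both bounds concern one offspring per step and a small fixed scale. It remains open whether the factor $\ln^9n$ can be removed, and whether the self-adaptive scales used by Yao, Liu, and Lin (1999) also let the search overcome gaps of constant size.
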